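\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_{\alpha_n}}
\newcommand{\vt}{\vartheta}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{An Elementary Proof of Consistency for the Quasi-Process\\
Estimator of the Optimal Dividend Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the estimator of the optimal dividend barrier that Shimizu and
Shiraishi construct by permuting the observed increments of a L\'evy insurance
risk process. A short, self-contained proof of their consistency theorem is
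given. It rests on a pathwise fact: the barrier plus the present value of the
dividends is a non-decreasing function of the barrier. Hence the contrast has to
converge at only finitely many barriers, and this follows from a variance bound
and dominated convergence. Neither empirical process theory nor weak convergence
of processes is used. The number of permutations may diverge at any rate, and
the claims need no moments.
\end{abstract}

\section{Introduction}

The surplus of an insurer is commonly modelled by a spectrally negative L\'evy
process, in which premiums produce an upward drift and claims produce downward
jumps. Under a barrier strategy, whatever exceeds a level $\vt$ goes to the
shareholders. The dividend problem, which goes back to \citet{D57}, asks for the
level that makes the expected discounted payments before ruin largest. For a
known model, it has been analysed through scale functions by \citet{APP07} and
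\citet{L08}, among others.

When the model is unknown, the optimal level must be estimated. \citet{SL18}
treated the Cram\'er--Lundberg model. For a L\'evy risk process observed
discretely along one path, \citet{SS22} permute the increments at random to
obtain many ``quasi-processes'', and maximize the average of their discounted
dividends. Their main result (Theorem~2 there) is the consistency of this
estimator. Their argument goes through bracketing and covering numbers,
symmetrization, a maximal inequality for Orlicz norms and weak convergence in
the Skorokhod space. Two of its steps need repair. The symmetrization in their
Lemma~3 treats the paths as independent, although all of them are made from the
same increments. Also, their Lemmas~1 and~2 take the mean absolute increment
over a step $h$ to be $O(h)$, which fails if there is a Brownian component.

The closest later result that we know is Theorem~4.1 in the revised companion
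paper, \citet{SS26}. It handles the dependence by a variance bound and gives
consistency whenever the number of permutations diverges. However, it requires a
functional that is bounded, Lipschitz in the parameter, and uniformly
approximable by finite-horizon functionals that are almost surely Skorokhod
continuous. The discounted dividends are unbounded and jump as the barrier
varies, and that paper expressly does not assert consistency for the unsmoothed
dividend criterion.

In this paper, we prove the theorem of \citet{SS22} from three elementary facts.
First, lowering the barrier by $\delta$ gains at most $\delta$ on any path, so no
uniform law of large numbers is needed. Second, discrete observation can only
delay ruin, and the delay vanishes in the limit on every path, so no regularity
of the level crossing has to be checked. Third, two quasi-processes are almost
uncorrelated over a fixed horizon.

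The simplification comes from the first two facts. The first quantifies the
shape, decreasing between upward jumps, described in \citet[Section~5.2]{SS22}.
We obtain it from a standard integration by parts, and use it with a finite grid
as in the classical proof of the Glivenko--Cantelli theorem. The third fact is
not new. It is essentially the variance bound in the proof of Theorem~4.1 of
\citet{SS26}, which uses the blocking device of \citet[Section~5]{H63}. We prove
it by comparing two independent permutations, in the manner of \citet{H52}.

Section~2 recalls the model and Section~3 the estimator. Section~4 states four
lemmas and the consistency theorem, and Section~5 proves them. For simulations
of the estimator, see \citet[Section~5]{SS22}.

\section{Optimal Dividend Barrier}

Let the surplus be
\begin{equation}\label{eq:model}
X_t=u+ct+\sigma W_t-S_t,\qquad t\ge0,
\end{equation}
where $u,\sigma\ge0$, $c>0$, $W$ is a Wiener process and $S$ is a subordinator
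independent of $W$. \citet{SS22} also impose $c>\E[S_1]$ and $\E[S_1^2]<\infty$,
which we shall not need. We write $Pf=\E[f(X)]$ for a functional $f$ of the path.

Fix a discount rate $r>0$ and a bounded interval $\Theta=(u,\bar\vt)$, with
closure $\bar\Theta$. For a c\`adl\`ag path $x$ with $x_0=u$, put $\bar x_0=u$
and $\bar x_t=\sup_{0\le s<t}x_s$ for $t>0$. Under the barrier
$\vt\in\bar\Theta$, the cumulative dividends and the time of ruin are
\[
\xi^\vt_t(x)=(\vt\vee\bar x_t)-\vt,\qquad
\tau^\vt(x)=\inf\{t>0: x_t<\xi^\vt_t(x)\},
\]
with $\inf\emptyset=\infty$. The present value of the dividends is
\[
h^\vt(x)=\int_{[0,\tau^\vt(x))}e^{-rt}\,d\xi^\vt_t(x).
\]
As $\xi^\vt$ is left-continuous, the measure $d\xi^\vt$ gives mass $\xi^\vt_t$
to $[0,t)$. Including the endpoint $\tau^\vt$ would change nothing below: an atom
requires an upward jump to a new maximum, $X$ has no such jumps, and a step path
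is not ruined at one. The optimal dividend barrier $\vt_0$ is the maximizer of
$Ph^\vt$ over $\bar\Theta$.

We note two consequences of \eqref{eq:model}. Since $X$ has no upward jumps,
$\bar X_t=\sup_{s\le t}X_s$ and $\bar X$ is continuous. Since
$0\le\bar X_t-u\le ct+\sigma\sup_{s\le t}W_s$, Doob's inequality gives
\begin{equation}\label{eq:moment}
\E\big[(\bar X_t-u)^2\big]^{1/2}\le K_t:=ct+2\sigma\sqrt t.
\end{equation}

\section{Estimation of Optimal Dividend Barrier}

The data are the values of $X$ at the times $t_k=kh_n$, $k=0,\dots,n$. The
increments $\Delta_kX=X_{t_k}-X_{t_{k-1}}$ are i.i.d. Let $\Lambda_n$ be the set
of permutations of $\{1,\dots,n\}$. Both definitions below are due to
\citet{SS22}.

\begin{definition}
The \emph{quasi-process} associated with $i\in\Lambda_n$ is
\[
\hat X^{i,n}_t=u+\sum_{k=1}^n\Delta_{i(k)}X\,\mathbf 1_{\{t_k\le t\}},
\qquad t\ge0.
\]
\end{definition}

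We write $X^n$ for the quasi-process of the identity permutation. Thus $X^n_t$ is
the value of $X$ at the last sampling time in $[0,t]$, and so
$\bar X^n_t\le\bar X_t$. Every $\hat X^{i,n}$ has the same law as $X^n$.

Draw $i_1,\dots,i_{\alpha_n}$ uniformly from $\Lambda_n$, independently of each
other and of $X$, and put
\[
\Pn f=\frac1{\alpha_n}\sum_{b=1}^{\alpha_n}f(\hat X^{i_b,n}).
\]
Probabilities and expectations refer to the data and the permutations jointly.

\begin{definition}
A \emph{maximum contrast estimator} is any measurable choice of
\[
\hat\vt_n\in\operatorname*{arg\,max}_{\vt\in\bar\Theta}\Pn h^\vt.
\]
\end{definition}

\begin{remark}
Such a choice exists. For a path $x$ of a quasi-process, let
$M_k=\max_{j\le k}x_{t_j}$. Then $\tau^\vt(x)$ is the first $t_k$ at which
$x_{t_k}<0$ or $M_k-x_{t_k}>\vt$, and
\[
h^\vt(x)=\sum_{k=1}^n\mathbf 1_{\{t_k<\tau^\vt(x)\}}\,e^{-rt_k}
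\big(M_k-(\vt\vee M_{k-1})\big)^+.
\]
So the numbers $M_k-x_{t_k}$ of the $\alpha_n$ paths cut $\bar\Theta$ into
finitely many left-closed intervals, on each of which $\Pn h^\vt$ is
non-increasing. The smallest maximizer is found by comparing their left
endpoints, and is therefore measurable.
\end{remark}

\section{Asymptotic Results}

We work under the following conditions as $n\to\infty$.

\begin{assumption}[Sampling scheme]\label{as:1}
$h_n\to0$ and $nh_n\to\infty$.
\end{assumption}

\begin{assumption}[Number of permutations]\label{as:2}
$\alpha_n\to\infty$.
\end{assumption}

Assumption~\ref{as:1} is that of \citet{SS22}. Assumption~\ref{as:2} is weaker
than their condition $n/\alpha_n\to0$.

We study $h^\vt$ through the undiscounted dividends paid before time $t$ and
before ruin,
\[
D^\vt_t(x)=\xi^\vt_{t\wedge\tau^\vt(x)}(x).
\]
This functional depends only on the restriction of $x$ to $[0,t)$, is
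left-continuous in $t$, and satisfies $0\le D^\vt_t(x)\le\bar x_t-u$. The first
lemma reduces the problem to a fixed horizon and to finitely many barriers.

\begin{lemma}\label{lem:path}
For every c\`adl\`ag path $x$ with $x_0=u$, and all $\vt\le\vt'$ in $\bar\Theta$,
\begin{align}
h^\vt(x)&=\int_0^\infty re^{-rt}D^\vt_t(x)\,dt,\label{eq:mix}\\
h^\vt(x)&\le h^{\vt'}(x)+(\vt'-\vt).\label{eq:mono}
\end{align}
\end{lemma}

For a fixed horizon and barrier, the next two lemmas control the bias and the
variance, respectively.

\begin{lemma}\label{lem:disc}
Under Assumption~\ref{as:1}, $D^\vt_t(X^n)\to D^\vt_t(X)$ on every sample path,
for all $\vt\in\bar\Theta$ and $t\ge0$.
\end{lemma}

\begin{lemma}\label{lem:var}
Let $1\le m\le n$. Suppose that
$f(\hat X^{i,n})=\varphi(\Delta_{i(1)}X,\dots,\Delta_{i(m)}X)$ for a Borel
function $\varphi$ and all $i\in\Lambda_n$, and that $\E[f(X^n)^2]<\infty$. Then
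\[
\E[\Pn f]=\E[f(X^n)],\qquad
\Var(\Pn f)\le\Big(\frac1{\alpha_n}+\frac1{\lfloor n/m\rfloor}\Big)\Var f(X^n).
\]
\end{lemma}

Integrating over the horizon, we obtain the convergence of the contrast at each
barrier.

\begin{lemma}\label{lem:lln}
Under Assumptions~\ref{as:1} and~\ref{as:2}, for every $\vt\in\bar\Theta$ we have
$Ph^\vt<\infty$ and
\[
\E\big|\Pn h^\vt-Ph^\vt\big|\to0.
\]
\end{lemma}

Together with \eqref{eq:mono}, this gives the main result, which contains
Theorem~2 of \citet{SS22}.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, and let $\vt_0\in\bar\Theta$
satisfy
\begin{equation}\label{eq:sep}
\sup_{\vt\in\bar\Theta:\,|\vt-\vt_0|>\epsilon}Ph^\vt<Ph^{\vt_0}
\qquad\text{for every }\epsilon>0.
\end{equation}
Then $\hat\vt_n\to\vt_0$ in probability.
\end{theorem}

\begin{remark}
The theorem does not require $\vt\mapsto Ph^\vt$ to be continuous. If it is
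continuous on $\bar\Theta$, the contrast also converges uniformly. Indeed, put
$g(\vt)=\vt+Ph^\vt$. For any partition $u=\eta_0<\dots<\eta_N=\bar\vt$,
inequality \eqref{eq:mono} gives
\[
\sup_{\vt\in\bar\Theta}|(\Pn-P)h^\vt|
\le\max_{0\le j\le N}|(\Pn-P)h^{\eta_j}|
+\max_{1\le j\le N}\{g(\eta_j)-g(\eta_{j-1})\}.
\]
The first term tends to zero in probability by Lemma~\ref{lem:lln}, and the
second is small for a fine partition.
\end{remark}

\section{Proofs}

\subsection{Proof of Lemma \ref{lem:path}}

Insert $e^{-rs}=\int_0^\infty re^{-rt}\mathbf 1_{\{s<t\}}\,dt$ in the definition
of $h^\vt$. Since $d\xi^\vt$ gives mass $D^\vt_t$ to $[0,t\wedge\tau^\vt)$,
Tonelli's theorem yields \eqref{eq:mix}. Adding $\vt$ to both sides, we get
\[
\vt+h^\vt(x)=\int_0^\infty re^{-rt}
\big(\vt\vee\bar x_{t\wedge\tau^\vt(x)}\big)\,dt.
\]
As $\xi^\vt_s(x)$ is non-increasing in $\vt$ for each $s$, the ruin time
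$\tau^\vt(x)$ is non-decreasing in $\vt$. Hence so is the integrand, which proves
\eqref{eq:mono}.\qed

\subsection{Proof of Lemma \ref{lem:disc}}

Fix $\vt$ and a sample path. Write $\xi,\tau$ for the dividends and the ruin time
of $X$, and $\xi^n,\tau_n$ for those of $X^n$. For $a\ge0$, let
$a^{(n)}=h_n\lceil a/h_n\rceil$. This is a sampling time for large $n$, and it
tends to $a$ from the right. Hence $X^n_{a^{(n)}}\to X_a$.

We first show that
\begin{equation}\label{eq:xi}
\xi^n_{s_n}\to\xi_s\qquad\text{whenever } 0\le s_n\to s<\infty.
\end{equation}
On the one hand, $u\le\bar X^n_{s_n}\le\bar X_{s_n}\to\bar X_s$. On the other
hand, for each $a<s$ we eventually have
$\bar X^n_{s_n}\ge X^n_{a^{(n)}}$, and the right side tends to $X_a$. Thus
$\bar X^n_{s_n}\to\bar X_s$, which gives \eqref{eq:xi}.

Next we show that $\tau_n\to\tau$ in $[0,\infty]$. Suppose that $X^n_s<\xi^n_s$,
and let $t_k$ be the last sampling time in $[0,s]$. Since
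$\bar X^n_s\le\sup_{a\le t_k}X_a=\bar X_{t_k}$, we have
\[
X_{t_k}=X^n_s<\xi^n_s\le\xi_{t_k}.
\]
Here $t_k>0$, because $X_0\ge0=\xi_0$. So $\tau\le t_k\le s$, and therefore
$\tau\le\tau_n$. Conversely, suppose that $s>0$ and $X_s<\xi_s$. By
\eqref{eq:xi},
\[
X^n_{s^{(n)}}-\xi^n_{s^{(n)}}\to X_s-\xi_s<0,
\]
so $\tau_n\le s^{(n)}$ for large $n$. Taking the infimum over such $s$ gives
$\limsup_n\tau_n\le\tau$.

The lemma now follows from \eqref{eq:xi} with $s_n=t\wedge\tau_n$.\qed

\subsection{Proof of Lemma \ref{lem:var}}

Put $q=\lfloor n/m\rfloor$ and $V=\Var f(X^n)$. Cut the first $qm$ entries of each
permutation $i_b$ into $q$ blocks of length $m$, and set
\[
F_{b,j}=\varphi\big(\Delta_{i_b((j-1)m+1)}X,\dots,\Delta_{i_b(jm)}X\big),
\qquad B_b=\frac1q\sum_{j=1}^qF_{b,j}.
\]
The increments remain i.i.d.\ after an independent permutation. So, for fixed
$b$, the variables $F_{b,1},\dots,F_{b,q}$ are i.i.d.\ with the law of $f(X^n)$.
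This gives the mean of $\Pn f=\alpha_n^{-1}\sum_bF_{b,1}$, and also
$\Var B_b=V/q$.

Let $b\ne b'$. Any block of $i_b$ and any block of $i_{b'}$ are uniformly
distributed $m$-tuples of distinct indices, and these two tuples and $X$ are
mutually independent. Hence the law of $(F_{b,j},F_{b',j'})$ does not depend on
$(j,j')$. By bilinearity and the Cauchy--Schwarz inequality,
\[
\Cov(F_{b,1},F_{b',1})=\Cov(B_b,B_{b'})\le V/q.
\]
Expanding the variance of $\alpha_n^{-1}\sum_bF_{b,1}$ gives the bound
$V/\alpha_n+V/q$.\qed

\subsection{Proof of Lemma \ref{lem:lln}}

Both $D^\vt_t(X^n)$ and $D^\vt_t(X)$ lie in $[0,\bar X_t-u]$. By
\eqref{eq:moment} and \eqref{eq:mix}, it follows that
$Ph^\vt\le\int_0^\infty re^{-rt}K_t\,dt<\infty$. As every quasi-process has the
law of $X^n$, it also follows that
\[
R_n(t):=\E\big|\Pn D^\vt_t-PD^\vt_t\big|\le2K_t\qquad\text{for all $n$ and $t$.}
\]
Fix $t>0$ and let $m_n=\lceil t/h_n\rceil$, so that
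$n/m_n\ge nh_n/(t+h_n)\to\infty$. The value $D^\vt_t(\hat X^{i,n})$ is a Borel
function of the first $m_n$ permuted increments. For large $n$,
Lemma~\ref{lem:var} therefore gives
\[
R_n(t)\le K_t\Big(\frac1{\alpha_n}+\frac1{\lfloor n/m_n\rfloor}\Big)^{1/2}
+\E\big|D^\vt_t(X^n)-D^\vt_t(X)\big|.
\]
The first term tends to zero, and so does the second, by Lemma~\ref{lem:disc} and
dominated convergence. By \eqref{eq:mix} and dominated convergence again,
\[
\E\big|\Pn h^\vt-Ph^\vt\big|\le\int_0^\infty re^{-rt}R_n(t)\,dt\to0,
\]
as required.\qed

\subsection{Proof of Theorem \ref{th:main}}

Fix $\epsilon>0$ and let $C=\{\vt\in\bar\Theta:|\vt-\vt_0|\ge\epsilon\}$, which we
may assume to be non-empty. By \eqref{eq:sep} with $\epsilon/2$, there is
$\delta>0$ such that $Ph^\vt\le Ph^{\vt_0}-2\delta$ on $C$. The set $C$ is a union
of at most two compact intervals. So it has a finite subset $G$, containing their
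right endpoints, that meets $[\vt,\vt+\delta]$ for every $\vt\in C$.

If $\hat\vt_n\in C$, then maximality and \eqref{eq:mono} give
\[
\Pn h^{\vt_0}\le\Pn h^{\hat\vt_n}\le\max_{\vt\in G}\Pn h^\vt+\delta.
\]
But by Lemma~\ref{lem:lln}, since $G$ is finite,
\[
\Pn h^{\vt_0}-\max_{\vt\in G}\Pn h^\vt\ \stackrel{p}{\longrightarrow}\
Ph^{\vt_0}-\max_{\vt\in G}Ph^\vt\ \ge\ 2\delta.
\]
Hence $\mathbb P(|\hat\vt_n-\vt_0|\ge\epsilon)\to0$.\qed

\end{document}
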